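\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\bbE{{\mathbb E}} \def\bbN{{\mathbb N}} \def\bbP{{\mathbb P}}
\def\bbR{{\mathbb R}} \def\bbS{{\mathbb S}} \def\calF{{\mathcal F}}
\def\rmd{{\mathrm d}} \def\bM{{\mathbf M}} \def\bN{{\mathbf N}} \def\sfC{{\mathsf C}}
\newcommand{\fl}[1]{|#1|_\flat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\diag}{diag}

\title{Submanifolds in the forced Random Quadratic Form:\\ Metastable folding and double or nothing}
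\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the Random Quadratic Form (RQF) with a small Brownian forcing of size $\gamma$ transports curves and submanifolds of the sphere. Their expected volume changes only on the time scale $\gamma^{-2}$. We show that the volume itself changes on the time scale $\gamma^{-1}$, and that it does so in whole hemispheres. In the limit, a great sphere plays double or nothing: at random times with an explicit law, its volume either doubles or vanishes.

The underlying result is a scaling limit for the whole flow. Acting on integral currents, it converges to a Poisson product of folding maps of a cell decomposition of the sphere. The rate of each fold is given by two Wallis integrals, and is the same for all normalized isotropic forcings with the parity of the bias.
\end{abstract}

\tableofcontents

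\section{Introduction}
The forced Random Quadratic Form of Shalova \cite{Sha} is the stochastic flow $\varphi^\gamma_t$ on $\bbS^{n-1}$, $n\ge2$, generated by the Stratonovich equation
\begin{equation}\label{eq:rqf}
\rmd X_t=P_{X_t}(\circ\,\rmd Q_t)X_t+\gamma P_{X_t}\circ\rmd W_t,\qquad P_x=I-xx^T .
\end{equation}
Here $Q_t=(B_t+B_t^T)/\sqrt2$, and the entries of the matrix $B_t$ and of the vector $W_t$ are independent Brownian motions.

For $\gamma=0$ the flow gathers points into two anti-polar clusters \cite{ES}. For small $\gamma>0$ it does so at first, and later the clusters merge. More precisely, \cite[Theorem 1.2]{Sha} compares the forced and unforced flows up to times of order $\log\gamma^{-1}$, and proves convergence to one cluster at a rate of order at least $\gamma^2$. What happens between these two stages is not described there.

These results concern finitely many points. The unforced RQF has a further property that points do not see: it is induced by linear maps, so it sends great spheres to great spheres. A great circle keeps length $2\pi$ forever, although almost all of its points end up in two clusters. We ask \emph{how the forcing destroys a great circle}, and more generally what it does to a submanifold.

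The expected length of the circle is $2\pi e^{-\gamma^2(n-2)t/2}$, which suggests slow shrinking over times of order $\gamma^{-2}$. The actual behaviour is quite different. After a time of order $\gamma^{-1}$ the circle is folded onto a half circle, which it covers twice. After another time of this order, the half circle either collapses or is stretched around a full circle. The length is then $0$ or $4\pi$, and the game starts again.

Below we give the motivation, review related work and state the results. Section \ref{sec:prelim} collects the background on currents and defines the limit process. Section \ref{sec:main} contains the general theorems and their proofs. Section \ref{sec:further} computes lifetimes and treats other forcings.

\subsection{Curves in random deep networks}
In \cite{ES,Sha}, Eq.~\eqref{eq:rqf} models a normalized Neural ODE at initialization. Time is depth, and $\gamma$ is the size of the biases relative to the weights. A common measure of the complexity of a random network is the length of the image of a curve of inputs \cite{Poole,Raghu}, and for ReLU networks with standard initialization its expectation does not grow with depth \cite{HJR}. For the RQF we find the limit law of this length at the depth where the bias starts to matter. Its mean is constant, but the mean is carried by exponentially rare networks which wind the curve exponentially many times around the sphere.

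\subsection{Literature overview}
\paragraph{Synchronization on spheres.}
The two-point motion of isotropic flows on spheres is studied in \cite{Bax,Rai,CGS}, and that of the RQF in \cite{ES,Sha}. It reduces to a scalar diffusion. In our setting, a pair of points is a current of dimension zero.

\paragraph{Submanifolds in stochastic flows.}
Length and volume under isotropic Brownian flows in Euclidean space have been studied since \cite{LeJ,BH}. Vadlamani and Adler \cite{VA} compute expected intrinsic volumes, and Dimitroff and Scheutzow \cite{DS} give conditions under which volume persists. Closest to our question, Baxendale and Dimitroff \cite{BD} show that the length of a curve tends to zero with positive probability, assuming a negative top Lyapunov exponent and a nondegeneracy condition. We do not know of an earlier description of the metastable evolution of submanifolds, or of a flow in which volume has a quantized limit.

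\paragraph{Currents and Morse theory.}
Averaging the mass of a current over the conformal fields of a sphere is due to Lawson and Simons \cite{LS}, and its stochastic form to Elworthy and Rosenberg \cite{ER}. We use it in Proposition \ref{prop:mean}. Harvey and Lawson \cite{HL} showed that a deterministic gradient flow projects forms and transverse chains onto its Morse complex. Our projection $\Pi_F$ is theirs, and Lemma \ref{lem:relax} is a quantitative random version of their convergence. Measuring the splitting of stable and unstable manifolds by a first variation is Melnikov's method, see \cite{CG} for a random version. The recursion in the proof of Lemma \ref{lem:confine} is of the type studied by Kesten \cite{Kes}.

\subsection{Main Results}
The rates in all our results are
\begin{equation}\label{eq:rates}
c_j=\frac1{I_jI_{n-j}},\quad 1\le j\le n-1,\qquad\text{where}\quad I_m=\int_0^{\pi/2}\sin^{m-1}\vartheta\,\rmd\vartheta .
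\end{equation}
For example, $c_1=c_2=2/\pi$ on $\bbS^2$.

\begin{theorem}[Double or nothing]\label{th:intro}
Let $\Sigma\subset\bbS^{n-1}$ be a great sphere of dimension $1\le j\le n-2$. As $\gamma\downarrow0$, the finite-dimensional distributions of
\[
\vol_j\big(\varphi^\gamma_{\tau/\gamma}(\Sigma)\big)\big/\vol_j(\Sigma),\qquad\tau>0,
\]
converge to those of the following process $\mathcal V_\tau$. It starts at $1$ and is constant during independent rounds. The length of a round is the sum of two independent exponential times with rates $c_{j+1}$ and $c_j$. At the end of each round, an independent fair coin decides whether $\mathcal V$ is multiplied by $2$ or by $0$.
\end{theorem}

Theorem \ref{th:volume} gives the limit for an arbitrary compact submanifold. Both follow from our description of the flow in all dimensions at once, Theorem \ref{th:fold}. The unforced flow carries along a decomposition of the sphere with two hemispheres in each dimension. At rate $c_j\gamma$, the forced flow folds one $(j-1)$-dimensional hemisphere onto the other. In doing so it collapses one $j$-dimensional hemisphere and stretches the other over both.

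The mechanism is as follows. The unforced flow has an unstable $(j-1)$-sphere and a stable $(n-j-1)$-sphere, which are linked. Occasionally they come within distance $O(\gamma)$ of each other, necessarily at two antipodal places. The forcing pushes them apart at one place and together at the other. It can therefore unlink them, and this is a fold.

The proof has to follow a submanifold for times of order $\gamma^{-1}$, through events in which it is strongly distorted. This is possible because the RQF does not expand the flat norm in the mean, so that errors made at different times only add up.

\section{Notation and Preliminaries}\label{sec:prelim}
We write $\bbS=\bbS^{n-1}$, $\bbS(V)=\bbS\cap V$ for a subspace $V$, and $E_j=\operatorname{span}(e_1,\dots,e_j)$. The volume of the unit $j$-sphere is $|\bbS^j|=2I_j|\bbS^{j-1}|$. Invertible matrices act on $\bbS$ by $x\mapsto gx/|gx|$. The dimension $n$ is fixed, and constants $C$ depend only on $n$. Unless stated otherwise, $\gamma\in(0,1)$ and limits are taken as $\gamma\downarrow0$.

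\subsection{The stochastic flow}
Let $\varphi_{s,t}=\varphi^\gamma_{s,t}$ be the flow of \eqref{eq:rqf} from time $s$ to time $t$, let $\varphi_t=\varphi_{0,t}$, and let $\calF_t$ be the filtration of the noise. The flow consists of diffeomorphisms and is smooth in $(\gamma,x)$. The suprema of its derivatives over $[-1,1]\times\bbS$ have all moments, locally uniformly in time \cite[Chapter 4]{Kun}. Replacing $X$ by $-X$ in \eqref{eq:rqf} gives the parity relation
\begin{equation}\label{eq:parity}
\varphi^{-\gamma}_t(-x)=-\varphi^\gamma_t(x).
\end{equation}
By the chain rule, $X_t=y_t/|y_t|$, where
\begin{equation}\label{eq:lift}
\rmd y_t=(\circ\,\rmd Q_t)y_t+\gamma|y_t|\circ\rmd W_t .
\end{equation}
In particular, $\varphi^0_{s,t}$ is the action of the fundamental matrix $g_{s,t}$ of $\rmd y=(\circ\,\rmd Q)y$. Put $g_t=g_{0,t}$, and let $k_t$ be the orthogonal matrix such that $k_t^{-1}g_t$ is upper triangular with positive diagonal.

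The law of the flows is invariant under conjugation by $O(n)$. We call this \emph{isotropy}. It implies that the process
\begin{equation}\label{eq:restart}
\big(k_s^{-1}\varphi_{s,s+t}k_s,\ k_s^{-1}g_{s,s+t}k_s,\ k_s^{-1}k_{s+t}\big)_{t\ge0}
\end{equation}
is independent of $\calF_s$ and distributed as $(\varphi_t,g_t,k_t)_{t\ge0}$. We may therefore apply any estimate proved at time $0$ conditionally on $\calF_s$.

\subsection{Integral currents}
All currents are integral currents in $\bbS$. Compact oriented submanifolds with piecewise smooth boundary are examples. We write $\psi T$ for the push-forward, $\partial T$ for the boundary, $\bM(T)$ for the mass, and $\bN(T)=\bM(T)+\bM(\partial T)$. We use the truncated flat norm
\[
\fl T=\min\big\{1,\ \inf\{\bM(R)+\bM(R'):\ T=R+\partial R'\}\big\},
\]
which is subadditive. We need the following facts from \cite[4.1.9, 4.1.31, 4.2.1, 4.2.17]{Fed}.
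\begin{itemize}
\item \emph{Compactness.} $\bM$ and $\bN$ are lower semicontinuous for flat convergence, and the sets $\{\bN\le K\}$ are compact.
\item \emph{Homotopy.} If $HT$ denotes the current swept out by $T$ under a smooth homotopy from $\psi^0$ to $\psi^1$, then $\psi^1T-\psi^0T=\partial HT+H\partial T$.
\item \emph{Constancy.} A $j$-current supported in a great $j$-sphere, with boundary supported in an equator of that sphere, is an integer combination of the two hemispheres.
\item \emph{Slicing.} If $h$ is $1$-Lipschitz and $\fl T<1$, then the restriction $T|_{\{h>s\}}$ is an integral current for a.e.\ $s$, and $\int_0^1\fl{\,T|_{\{h>s\}}}\,\rmd s\le2\fl T$.
\end{itemize}

A \emph{flag} $F$ is a chain of subspaces $\bbR^n=F_0\supset\dots\supset F_n=\{0\}$, where $F_j$ has codimension $j$. A random flag is \emph{uniform} if its law is $O(n)$-invariant. Let $F$ be uniform and let $\Psi$ be a smooth map from a compact $j$-manifold to $\bbS$. Then $\Psi$ is a.s.\ transverse to $\bbS(F_j)$, and Crofton's formula and its weighted form give
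\begin{align}
\bbE\,\#\Psi^{-1}(F_j)&=\frac2{|\bbS^j|}\int\Jac\Psi(z)\,\rmd z,\label{eq:crofton}\\
\bbE\sum_{z\in\Psi^{-1}(F_j)}f(z,F)&\le C\int\Jac\Psi(z)\,\bbE\big[f(z,F)\,\big|\,\Psi(z)\in F_j\big]\rmd z,\qquad f\ge0.\label{eq:palm}
\end{align}
Under the conditioning, $F_j$ is uniform among the subspaces containing $\Psi(z)$, and the rest of the flag is uniform given $F_j$. Moreover, the intersection number $T\cdot\Gamma$ of a current with a uniformly rotated hemisphere of complementary dimension is a.s.\ defined. It satisfies $\bbE|T\cdot\Gamma|\le C\bM(T)$ and, when the dimensions match, $\partial T\cdot\Gamma=\pm T\cdot\partial\Gamma$. See \cite[3.2.48, 4.3]{Fed} and \cite{Bro}.

\subsection{Cells and folds}
The \emph{cells} are the hemispheres
\[
\sigma_j^\pm=\{x\in\bbS(E_{j+1}):\ \pm x_{j+1}\ge0\},\qquad0\le j\le n-1 .
\]
We put $S_j=\sigma_j^++\sigma_j^-$ and orient the cells so that $S_0=\delta_{e_1}-\delta_{-e_1}$ and $\partial\sigma_j^\pm=\pm S_{j-1}$. Their integer combinations form a chain complex $\sfC=\bigoplus_j\sfC_j$. Upper triangular matrices with positive diagonal preserve every oriented cell. Hence $g_tZ=k_tZ$ for all $Z\in\sfC$.

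For almost every flag, $\bbS(F_j)\setminus F_{j+1}$ consists of two open hemispheres $\Gamma_j^\pm$, where $\Gamma_j^\pm$ meets $\sigma_j^\pm$ transversally in one point and misses $\sigma_j^\mp$. For a $j$-current $T$, let $\Pi_FT$ be the element of $\sfC_j$ which has the same intersection numbers with $\Gamma_j^\pm$ as $T$. The map $\Pi_F$ is additive and is the identity on $\sfC$. It commutes with $\partial$, because $\partial\Gamma_{j-1}^\pm$ is a combination of $\Gamma_j^+$ and $\Gamma_j^-$. Applying it to $T=R+\partial R'$, we obtain for a uniform flag
\begin{equation}\label{eq:lip}
\bbP(\Pi_FT\ne0)\le C\fl T .
\end{equation}
In particular, distinct elements of $\sfC$ are at flat distance at least some $\varepsilon_0>0$. The \emph{rounding} $\lfloor T\rceil$ is the element of $\sfC$ at distance less than $\varepsilon_0/2$ from $T$ if there is one, and $0$ otherwise. It satisfies $\fl{T-\lfloor T\rceil}\le C\inf_{Z\in\sfC}\fl{T-Z}$.

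\begin{definition}[Folding process]
For $1\le j\le n-1$ and signs $a,b$, the \emph{fold of level $j$} is the chain map $\pi_j^{ab}:\sfC\to\sfC$ given by
\[
\sigma_{j-1}^a\mapsto-\sigma_{j-1}^{-a},\qquad\sigma_j^b\mapsto0,\qquad\sigma_j^{-b}\mapsto S_j,
\]
and fixing all other cells. The \emph{folding process} $(M_\tau)_{\tau\ge0}$ starts at $M_0=\id$ and, for each $(j,a,b)$, jumps from $M$ to $\pi_j^{ab}M$ at rate $c_j/4$.
\end{definition}

\section{Main results}\label{sec:main}
The following estimates are used throughout.

\begin{proposition}[No expansion in the mean]\label{prop:mean}
For every $j$-current $T$, every $\gamma\in[0,1]$ and every $t\ge0$,
\begin{align}
\bbE\,\bM(\varphi_tT)&=e^{-\gamma^2j(n-1-j)t/2}\,\bM(T),\label{eq:mass}\\
\bbE\fl{\varphi_tT}&\le\fl T,\label{eq:flat}\\
\bbE\fl{\varphi_tT-g_tT}&\le C\gamma(1+t)\bN(T).\label{eq:duhamel}
\end{align}
\end{proposition}
\begin{proof}
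The flow moves simple tangent $j$-vectors $\xi$ by a diffusion with generator $\mathcal L_Q+\gamma^2\mathcal L_W$. Both parts commute with $O(n)$ and with scaling, so $|\xi|$ is an eigenfunction of each. The eigenvalue of $\mathcal L_Q$ is zero, because $g_t$ preserves the volume of great spheres. The fields $U_i(x)=P_xe_i$ satisfy $\nabla U_i=-x_i\id$, so their lifts send $|\xi|$ to $-jx_i|\xi|$. Hence
\[
\mathcal L_W|\xi|=\frac12\sum_i\big(j^2x_i^2-j(1-x_i^2)\big)|\xi|=-\frac12j(n-1-j)|\xi| .
\]
Integration over $T$ gives \eqref{eq:mass}. Applying \eqref{eq:mass} to $R$ and $R'$ in $T=R+\partial R'$ gives \eqref{eq:flat}.

For $t\le1$, the bound \eqref{eq:duhamel} follows from the homotopy formula for $(\varphi^s_t)_{0\le s\le\gamma}$. In general, split $[0,t]$ into $\lceil t\rceil$ intervals $[t_i,t_{i+1}]$ of length at most one, and write
\[
\varphi_tT-g_tT=\sum_ig_{t_{i+1},t}\,(\varphi_{t_i,t_{i+1}}-g_{t_i,t_{i+1}})\,\varphi_{t_i}T .
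\]
By \eqref{eq:flat} with $\gamma=0$, the case $t\le1$ and \eqref{eq:mass}, each term has expected flat norm at most $C\gamma\bN(T)$.
\end{proof}

\subsection{Metastable folding}
\begin{theorem}[Scaling limit of the flow]\label{th:fold}
Let $F$ be a uniform flag independent of the folding process. For every current $T$ and every $\tau>0$,
\[
k_{\tau/\gamma}^{-1}\,\varphi^\gamma_{\tau/\gamma}\,T\ \longrightarrow\ M_\tau\Pi_FT\qquad\text{as }\gamma\downarrow0,
\]
in distribution with respect to the flat norm. The convergence holds jointly for any finite number of currents and times.
\end{theorem}

We divide time into blocks of length
\[
\ell=\log^2(1/\gamma).
\]
The analysis of one block rests on three lemmas, which are proved in Section \ref{sec:aux}. The first says that the unforced flow quickly makes any current cellular.

\begin{lemma}[Relaxation]\label{lem:relax}
There is $\beta>0$ such that for every current $T$ and every $t\ge0$,
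\[
\bbE\inf_{Z\in\sfC}\fl{g_tT-k_tZ}\le Ce^{-\beta t}(1+\bN(T)).
\]
\end{lemma}

The second says that within a block the cells are typically displaced by $O(\gamma)$, with no factor of $t$. With sums taken over all cells $\sigma$, put
\[
\bN_t=\sum_\sigma\bN(\varphi_t\sigma),\qquad G_t(K)=\Big\{\sum_\sigma\fl{\varphi_t\sigma-k_t\sigma}\le K\gamma\Big\}.
\]

\begin{lemma}[Confinement]\label{lem:confine}
There is $L_0\ge1$ such that
\[
\epsilon(K):=\limsup_{\gamma\downarrow0}\ \max_{t\in L_0\bbN_0,\ t\le\ell}\bbE\big[(1+\bN_t)1_{G_t(K)^c}\big]\longrightarrow0\qquad\text{as }K\to\infty .
\]
\end{lemma}

The third identifies the effect of a forcing which acts for a bounded time.

\begin{lemma}[Folds in bounded time]\label{lem:bounded}
Fix $L\ge1$ and let $F$ be a uniform flag independent of the noise. Define $\Theta:\sfC\to\sfC$ by $\Theta Z=\Pi_F(k_L^{-1}\varphi_LZ)$. Then
\[
\bbP(\Theta=\pi_j^{ab})=\tfrac14c_j(L)\gamma+o(\gamma),\qquad\bbP(\Theta\text{ is neither $\id$ nor a fold})=o(\gamma),
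\]
where the constants $c_j(L)$ satisfy $c_j(L)/L\to c_j$ as $L\to\infty$.
\end{lemma}

\begin{proposition}[One block]\label{prop:block}
Define the additive map $A:\sfC\to\sfC$ on cells by $A\sigma=\lfloor k_\ell^{-1}\varphi_\ell\sigma\rceil$. Then $\bbE\fl{\varphi_\ell\sigma-k_\ell A\sigma}=o(\gamma\ell)$ for every cell $\sigma$, and
\[
\bbP(A=\pi_j^{ab})=\tfrac14c_j\gamma\ell+o(\gamma\ell),\qquad\bbP(A\text{ is neither $\id$ nor a fold})=o(\gamma\ell).
\]
\end{proposition}
\begin{proof}
\emph{Step 1: The rounding error.} Let $s=\beta^{-1}\log(1/\gamma)$, so that $s<\ell$ for small $\gamma$. By \eqref{eq:mass} and \eqref{eq:duhamel}, the expected distance from $\varphi_\ell\sigma$ to $g_{\ell-s,\ell}\varphi_{\ell-s}\sigma$ is at most $C\gamma(1+s)$. By Lemma \ref{lem:relax}, the expected distance from the latter current to $k_\ell\sfC$ is at most $C\gamma$. The total is $O(\gamma\log(1/\gamma))=o(\gamma\ell)$.

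\emph{Step 2: An invariant of the unforced flow.} Let $F^*$ be a uniform flag independent of the noise, and put $F(t)=g_{t,\ell}^{-1}F^*$ for $0\le t\le\ell$. This flag is independent of $\calF_t$, and it is uniform by isotropy. Define
\[
\Pi_tT=\Pi_{k_t^{-1}F(t)}(k_t^{-1}T),\qquad\Theta_t=\Pi_t\varphi_t|_{\sfC}.
\]
The diffeomorphism $g_{t,t'}$ maps $k_t\sigma$ to $k_{t'}\sigma$ and $F(t)$ to $F(t')$. Hence
\begin{equation}\label{eq:equiv}
\Pi_{t'}\,g_{t,t'}=\Pi_t,\qquad t\le t'\le\ell .
\end{equation}
Together with \eqref{eq:lip} and \eqref{eq:duhamel}, this gives
\begin{equation}\label{eq:crude}
\bbP(\Theta_{t'}\ne\Theta_t\mid\calF_t)\le C\gamma(1+t'-t)\bN_t .
\end{equation}
We have $\Theta_0=\id$. By Step 1 and \eqref{eq:lip}, we also have $\bbP(\Theta_\ell\ne A)=o(\gamma\ell)$. It remains to find the law of $\Theta_\ell$.

\emph{Step 3: Telescoping.} Fix $K$ and $L\in L_0\bbN$. For $t\in L\bbN_0$ with $t+L\le\ell$, put $\Theta'=\Pi_{t+L}\,\varphi_{t,t+L}\,k_t|_{\sfC}$. By \eqref{eq:restart}, $\Theta'$ is independent of $\calF_t$ and has the law of $\Theta$ in Lemma \ref{lem:bounded}. On $G_t(K)$, the bounds \eqref{eq:lip} and \eqref{eq:flat} give
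\[
\bbP(\Theta_t\ne\id\mid\calF_t)+\bbP(\Theta_{t+L}\ne\Theta'\mid\calF_t)\le CK\gamma .
\]
Note that this bound does not depend on $L$. On $G_t(K)^c$ we use \eqref{eq:crude}, together with its special case $\bbP(\Theta'\ne\id)\le C\gamma L$. For any function $f$ with values in $[0,1]$ we obtain
\[
\Big|\bbE\big[f(\Theta_{t+L})-f(\Theta_t)\big]-\bbE\big[f(\Theta)-f(\id)\big]\Big|\le CK\gamma+C\gamma L\,\bbE\big[(1+\bN_t)1_{G_t(K)^c}\big].
\]
Now sum over $t$. The last, incomplete interval contributes $O(\gamma L)=o(\gamma\ell)$ by \eqref{eq:crude}. Lemma \ref{lem:bounded} then yields
\[
\limsup_{\gamma\downarrow0}\bigg|\frac{\bbE f(\Theta_\ell)-f(\id)}{\gamma\ell}-\sum_{j,a,b}\frac{c_j(L)}{4L}\big(f(\pi_j^{ab})-f(\id)\big)\bigg|\le\frac{CK}L+C\epsilon(K).
\]
Let $L\to\infty$ and then $K\to\infty$, using Lemma \ref{lem:confine}. Taking indicator functions for $f$ finishes the proof.
\end{proof}

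For $i\ge1$, let $A_i$ be the map $A$ constructed from the process \eqref{eq:restart} with $s=i\ell$. The maps $A_i$ are i.i.d., and $A_i$ is independent of $\calF_{i\ell}$. By Proposition \ref{prop:block} and the Poisson limit theorem, the marked points $(i\gamma\ell,A_i)$ with $A_i\ne\id$ converge in law to the Poisson process of folds which drives $M$.

\begin{lemma}[Shadowing]\label{lem:shadow}
Let $i\ge1$ and $t\ge i\ell$ depend on $\gamma$, with $\gamma t$ bounded, and put $i'=\lfloor t/\ell\rfloor$. Let the current $T$ and the chain $Z\in\sfC$ be $\calF_{i\ell}$-measurable. Assume that $Z$ is tight as $\gamma\downarrow0$ and that $\fl{T-k_{i\ell}Z}\to0$ in probability. Then
\[
\fl{\varphi_{i\ell,t}T-k_tA_{i'-1}\cdots A_iZ}\to0\qquad\text{in probability.}
\]
\end{lemma}
\begin{proof}
For $i\le m\le i'$, put $Z_m=A_{m-1}\cdots A_iZ$ and $\mathcal E_m=\fl{\varphi_{i\ell,m\ell}T-k_{m\ell}Z_m}$. By \eqref{eq:flat} and Proposition \ref{prop:block},
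\[
\bbE[\mathcal E_{m+1}\mid\calF_{m\ell}]\le\mathcal E_m+\bM(Z_m)\,o(\gamma\ell).
\]
There are $O(1/(\gamma\ell))$ blocks, so $\bbE[\mathcal E_{i'};\max_m\bM(Z_m)\le K]\to0$ for every $K$. The maximum is tight, by the Poisson limit above. Hence $\mathcal E_{i'}\to0$ in probability. On the remaining interval $[i'\ell,t]$, apply \eqref{eq:flat} to the error and \eqref{eq:duhamel} to $k_{i'\ell}Z_{i'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fold}]
Put $Z=\lfloor k_\ell^{-1}g_\ell T\rceil$. By Lemma \ref{lem:relax} and \eqref{eq:duhamel}, both $g_\ell T-k_\ell Z$ and $\varphi_\ell T-k_\ell Z$ tend to zero in probability. By \eqref{eq:lip} and \eqref{eq:equiv},
\begin{equation}\label{eq:initial}
\bbP(Z=\Pi_{F(0)}T)\to1 .
\end{equation}
The flag $F(0)$ is uniform, does not depend on $T$, and is independent of $(A_i)_{i\ge1}$. The theorem now follows from Lemma \ref{lem:shadow} with $i=1$ and $t=\tau/\gamma$, together with the Poisson limit for $(A_i)$.
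\end{proof}

\subsection{Volume}
Volume is not continuous in the flat norm. For example, $\pi_{j+1}^{ab}S_j=0$, although the folded sphere consists of two full hemispheres with opposite orientations. We therefore count hemispheres without signs.

Fix $1\le j\le n-1$ and put $c_n=0$. Let $\nu_\tau=(\nu_\tau^+,\nu_\tau^-)$ be the Markov chain on $\bbN_0^2$ with transitions
\begin{equation}\label{eq:chain}
(\nu^+,\nu^-)\to
\begin{cases}
(\nu^+,\nu^+)\ \text{ or }\ (\nu^-,\nu^-),&\text{each at rate }c_j/2,\\
(\nu^++\nu^-,0)\ \text{ or }\ (0,\nu^++\nu^-),&\text{each at rate }c_{j+1}/2 .
\end{cases}
\end{equation}

\begin{theorem}[Scaling limit of the volume]\label{th:volume}
Let $\Sigma\subset\bbS$ be a smooth compact $j$-dimensional submanifold, possibly with boundary. Start the chain \eqref{eq:chain} from $\nu_0^\pm=\#(\Sigma\cap\Gamma_j^\pm)$, computed for a uniform flag. Then, in the sense of finite-dimensional distributions on $\tau>0$,
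\[
\vol_j\big(\varphi^\gamma_{\tau/\gamma}(\Sigma)\big)\ \longrightarrow\ \frac{|\bbS^j|}2\,(\nu_\tau^++\nu_\tau^-)\qquad\text{as }\gamma\downarrow0 .
\]
\end{theorem}
\begin{proof}
We obtain a lower bound by cutting the submanifold before its pieces can cancel. The upper bound then follows by comparing expectations.

\emph{Step 1: Unsigned counts.} For $Z\in\sfC_j$, let $|Z|\in\bbN_0^2$ be the vector of absolute values of its coefficients. For a map $A$, let $|A|$ be the matrix of absolute values of the entries of $A|_{\sfC_j}$. The matrices $|\pi_j^{ab}|$ and $|\pi_{j+1}^{ab}|$ produce the first and second line of \eqref{eq:chain}, and all other folds act trivially on $\sfC_j$. Compute $\nu_0$ with the flag $F(0)$, and put
\[
\nu^\gamma_\tau=|A_{i'-1}|\cdots|A_1|\,\nu_0,\qquad i'=\lfloor\tau/(\gamma\ell)\rfloor .
\]
The finite-dimensional distributions of $\nu^\gamma$ converge to those of $\nu$. Fix $\tau$, let $X^\gamma$ be the volume in the theorem, and let $Y^\gamma=\frac12|\bbS^j|(\nu_\tau^{\gamma,+}+\nu_\tau^{\gamma,-})$. It suffices to prove that $X^\gamma-Y^\gamma\to0$ in probability.

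\emph{Step 2: Cutting.} Suppose that $\fl{T-Z}\to0$ in probability, where $Z=z^+\sigma_j^++z^-\sigma_j^-$ is tight. Choose $\eta=\eta(\gamma)\to0$ so slowly that $\fl{T-Z}/\eta\to0$ in probability. Let $s$ be uniform on $[0,\eta]$ and independent of everything else. Put $T^+=T|_{\{x_{j+1}>s\}}$ and $T^-=T-T^+$. Then $\bM(T)=\bM(T^+)+\bM(T^-)$. The restriction of $Z$ to $\{x_{j+1}>s\}$ differs from $z^+\sigma_j^+$ by mass at most $C|z^+|\eta$. The slicing inequality therefore gives
\[
\fl{T^\pm-z^\pm\sigma_j^\pm}\to0\qquad\text{in probability.}
\]
At time $t$ we perform this operation in the frame $k_t$. The auxiliary variables $s$ are included in $\calF_0$.

\emph{Step 3: Lower bound.} Fix $\varepsilon>0$. Triangulate $\Sigma$ so finely that, with probability at least $1-\varepsilon$, no simplex contains two points of $\Sigma\cap F_j(0)$. Orient the simplices $T_l$ arbitrarily, and put $Z_l=\lfloor k_\ell^{-1}g_\ell T_l\rceil$. By \eqref{eq:initial}, $\sum_l|Z_l|=\nu_0$ with probability at least $1-\varepsilon-o(1)$.

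Choose $1=i_0<\dots<i_r=i'$ as evenly spaced as possible, with $r$ independent of $\gamma$, and put $A^{(m)}=A_{i_m-1}\cdots A_{i_{m-1}}$. If $r$ is large, then with probability at least $1-\varepsilon-o(1)$ each $A^{(m)}$ has at most one factor different from $\id$.

Transport the simplices by the flow, and cut every piece as in Step 2 at each of the times $i_0\ell,\dots,i_{r-1}\ell$. At time $\tau/\gamma$ there is a bounded number of pieces, and their masses add up to $X^\gamma$. Applying Step 2 and Lemma \ref{lem:shadow} alternately, we see that each piece differs from a chain $k_{\tau/\gamma}Z_\alpha$, with $Z_\alpha$ tight, by a flat error tending to zero in probability.

Just after a cut, the chain $Z$ attached to a piece is a multiple of a single cell, so that $|A^{(m)}Z|=|A^{(m)}||Z|$. Hence
\[
\sum_\alpha|Z_\alpha|=|A^{(r)}|\cdots|A^{(1)}|\sum_l|Z_l| .
\]
This equals $\nu^\gamma_\tau$ with probability at least $1-2\varepsilon-o(1)$. Since mass is lower semicontinuous and $\varepsilon$ is arbitrary, $(Y^\gamma-X^\gamma)^+\to0$ in probability.

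\emph{Step 4: Upper bound.} By \eqref{eq:mass}, $\bbE X^\gamma\le\vol_j(\Sigma)$. Thus $(X^\gamma,Y^\gamma)$ is tight, and every limit point $(X,Y)$ satisfies $X\ge Y$ and $\bbE X\le\vol_j(\Sigma)$. On the other hand, each line of \eqref{eq:chain} preserves the mean of $\nu^++\nu^-$. By \eqref{eq:crofton},
\[
\bbE Y=\tfrac12|\bbS^j|\,\bbE(\nu_0^++\nu_0^-)=\vol_j(\Sigma).
\]
Therefore $X=Y$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:intro}]
For a great sphere, $\nu_0=(1,1)$. The chain leaves a state $(m,m)$ at rate $c_{j+1}$ and enters the set $\{(2m,0),(0,2m)\}$, on which the volume is the same. It leaves this set at rate $c_j$, to $(2m,2m)$ or to $(0,0)$ with equal probabilities.
\end{proof}

\subsection{Auxiliary lemmas}\label{sec:aux}
We first measure how strongly the unforced flow contracts towards the spheres $\bbS(g_tE_j)$. For $1\le j\le n-1$, $g=g_{s,t}$ and $V=g_sE_j$, let $\bar g:\bbR^n/V\to\bbR^n/gV$ be the induced map, and put
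\[
\alpha_j(s,t)=\|\bar g\|\,\|(g|_V)^{-1}\| .
\]

\begin{lemma}[Normal contraction]\label{lem:normal}
There are $L_0\ge1$ and $p\in(0,\frac12]$ such that $\bbE(2\alpha_j(0,L_0))^p<1$ for all $j$. Moreover, $\bbE\,\alpha_j(0,t)^p$ decays exponentially in $t$.
\end{lemma}
\begin{proof}
The quantity $\alpha_j$ is submultiplicative. By \eqref{eq:restart}, its values on consecutive intervals of equal length are i.i.d. By It\^o's formula, $\log|g_te_1\wedge\dots\wedge g_te_i|$ is a Brownian motion with drift $i(n-i)$, cf.\ \cite{New}. The $i$-th diagonal entry of the triangular cocycle $k_t^{-1}g_t$ therefore grows at rate $n+1-2i$. The Lyapunov exponents of a triangular cocycle are the growth rates of its diagonal entries. Applying this to the two diagonal blocks gives $t^{-1}\bbE\log\alpha_j(0,t)\to-2$.

Choose $L_0$ with $\bbE\log(2\alpha_j(0,L_0))<0$ for all $j$. Since all moments are finite, the first claim holds for small $p$. The second follows by submultiplicativity.
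\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:relax}]
Write $g_t=O_1DO_2$, with $O_1,O_2$ orthogonal and $D=\diag(d_1\ge\dots\ge d_n)$. After conjugating $g_t$ by an independent Haar matrix, we may assume that $O_2$ is Haar distributed and independent of $D$. Put $\rho=\max_id_{i+1}/d_i\le1$. The min-max principle gives $d_{i+1}/d_i\le\alpha_i(0,t)$. By Lemma \ref{lem:normal}, $\bbE\sqrt\rho$ decays exponentially in $t$.

Let $\angle(V,V')$ be the norm of the difference of the orthogonal projections onto $V$ and $V'$. A uniform $i$-dimensional subspace $V$ is the graph of a matrix $\Xi:E_i\to E_i^\perp$ with Cauchy distributed entries, and $DV$ is the graph of a matrix of norm at most $\rho\|\Xi\|$. So, for $V$ independent of $D$,
\begin{equation}\label{eq:angle}
\bbE[\angle(DV,E_i)\mid D]\le\bbE[\min(1,\rho\|\Xi\|)\mid D]\le C\sqrt\rho .
\end{equation}

\emph{Step 1: Flowing to a cellular chain.} Let $T$ have dimension $j$. Put $\Lambda=\diag(1,\dots,n)$, $D_s=e^{-s\Lambda}D$ and $T_s=D_sO_2T$. For a point $z$ of $T_s$, let $V_z$ be the $(j+1)$-dimensional span of $z$ and the tangent plane at $z$. We claim that
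\begin{equation}\label{eq:tilt}
\bbE\,\bM(T_s)=\bM(T),\qquad\bbE\int\angle(V_z,E_{j+1})\,\rmd\|T_s\|(z)\le Ce^{-s/2}\,\bbE\sqrt\rho\ \bM(T),
\end{equation}
where $\|T_s\|$ is the mass measure. To see this, fix a point $x$ of $T$, and let $V$ be the image under $O_2$ of the span of $x$ and its tangent plane. Then $V$ is uniform, and given $V$ the point $O_2x$ is uniform on $\bbS(V)$. The map $D_s$ sends $\bbS(V)$ diffeomorphically onto a great sphere. Its Jacobian at $O_2x$ therefore has mean one given $(V,D)$. Now \eqref{eq:tilt} follows by applying \eqref{eq:angle} to $D_s$ and integrating over $T$.

The current $T_s$ moves with velocity $-P_z\Lambda z$. Since $\Lambda$ preserves $E_{j+1}$, the component of the velocity normal to $V_z$ is at most $C\angle(V_z,E_{j+1})$. By \eqref{eq:tilt}, the total volume swept out for $s\in[0,\infty)$ has expectation at most $C\,\bbE\sqrt\rho\ \bM(T)$. The same argument applies to $\partial T$. By the homotopy formula, compactness and Fatou's lemma, $T_s$ converges a.s.\ to an integral current $T_\infty$, and
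\[
\bbE\fl{T_0-T_\infty}\le C\,\bbE\sqrt\rho\ \bN(T),\qquad\bbE\,\bN(T_\infty)\le\bN(T).
\]
Since $\dist(z,E_{j+1})\le\angle(V_z,E_{j+1})$, the bound \eqref{eq:tilt} shows that $T_\infty$ is supported in $\bbS(E_{j+1})$. Likewise $\partial T_\infty$ is supported in $\bbS(E_j)$. By constancy, $T_\infty\in\sfC$.

\emph{Step 2: Changing the frame.} We have $g_tT=O_1T_0$, so it remains to compare $O_1$ with $k_t$. Put $\eta=\max_i\angle(k_tE_i,O_1E_i)$. Since $k_tE_i=O_1DO_2E_i$, the bound \eqref{eq:angle} gives $\bbE\eta\le C\,\bbE\sqrt\rho$. There is a diagonal matrix $\Delta$ of signs with $\|O_1-k_t\Delta\|\le C\eta$, and $\Delta T_\infty\in\sfC$. By the homotopy formula and the Cauchy--Schwarz inequality,
\[
\bbE\fl{O_1T_\infty-k_t\Delta T_\infty}\le\bbE\min\{1,C\eta\bN(T_\infty)\}\le C\big(\bbE\eta\ \bN(T)\big)^{1/2}.
\]
Together with Step 1, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:confine}]
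\emph{Step 1: Mass.} By \eqref{eq:duhamel}, $k_t^{-1}\varphi_t\sigma\to\sigma$ in probability, uniformly in $t\le\ell$. Lower semicontinuity gives $\bbE(\bN_0-\bN_t)^+\to0$, while $\bbE\bN_t\le\bN_0$ by \eqref{eq:mass}. Hence $\bN_t\to\bN_0$ in $L^1$, uniformly in $t\le\ell$. It is therefore enough to bound $\bbP(G_t(K)^c)$.

\emph{Step 2: Uniform distance.} Take $L_0$ and $p$ from Lemma \ref{lem:normal}, fix $1\le j\le n-1$, and put $t_i=iL_0$. Define
\[
\delta_i=\max_{x\in\bbS(E_j)}\dist(\varphi_{t_i}x,\,g_{t_i}E_j),\qquad\zeta_i=\max_{|s|\le1,\ x\in\bbS}|\partial_s\varphi^s_{t_i,t_{i+1}}(x)| .
\]
Write $g=g_{t_i,t_{i+1}}$, $V=g_{t_i}E_j$, $\kappa_i=\|g\|\|g^{-1}\|$ and $\mu=\|(g|_V)^{-1}\|^{-1}$. If a unit vector $z$ satisfies $\dist(z,V)\le\delta_i$, then $\dist(gz,gV)\le\|\bar g\|\delta_i$ and
\[
|gz|\ge\mu(1-\delta_i)-\|g\|\delta_i\ge\mu(1-2\kappa_i\delta_i).
\]
Consequently
\[
\delta_{i+1}\le2\alpha_j(t_i,t_{i+1})\delta_i+\gamma\zeta_i\qquad\text{whenever }4\kappa_i\delta_i\le1 .
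\]
Define $Y_0=0$ and $Y_{i+1}=2\alpha_j(t_i,t_{i+1})Y_i+\zeta_i$. By Lemma \ref{lem:normal} and independence, $\sup_i\bbE Y_i^p<\infty$. Since $\kappa_i$ is independent of $Y_i$, the probability that $4\gamma\kappa_iY_i>1$ for some $t_i\le\ell$ is $O(\ell\gamma^p)=o(1)$. Outside this event, $\delta_i\le\gamma Y_i$ for all $t_i\le\ell$ by induction. Thus
\begin{equation}\label{eq:tight}
\max_{t_i\le\ell}\bbP(\delta_i>K\gamma)\le CK^{-p}+o(1).
\end{equation}

\emph{Step 3: Flat distance.} Suppose that a $j$-current $T$ lies within distance $\delta\le\frac12$ of $E_{j+1}$, and that $\partial T$ lies within distance $\delta$ of $E_j$. Add to $T$ the current swept out by moving $\partial T$ to $\bbS(E_j)$ along shortest geodesics. Then project the sum to $\bbS(E_{j+1})$ in the same way. The result belongs to $\sfC$ by constancy, and it is within flat distance $C\delta\bN(T)$ of $T$ by the homotopy formula.

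Apply this to $T=k_t^{-1}\varphi_t\sigma$ with $\delta=K\gamma$. By Step 1, outside an event of probability $o(1)$ we have $\bN(T)\le C$ and $\fl{T-\sigma}<\varepsilon_0/2$. For small $\gamma$, the cellular chain just constructed must then be $\sigma$. So \eqref{eq:tight} gives $\bbP(G_t(CK)^c)\le CK^{-p}+o(1)$, uniformly in $t=t_i\le\ell$.
\end{proof}

The rates \eqref{eq:rates} come from the next computation. For $1\le j\le n-1$ and $x\in\bbS(E_j)$, let $J_t$ be the Jacobian at $x$ of the map $g_t:\bbS(E_j)\to\bbS(g_tE_j)$. Let
\[
r_t=\dist\big(\partial_\gamma\varphi^\gamma_t(x)|_{\gamma=0},\ g_tE_j\big)
\]
be the first-order normal displacement. By isotropy, the law of $(J_t,r_t)$ does not depend on $x$.

\begin{lemma}[Mean displacement]\label{lem:displace}
We have $t^{-1}\bbE[J_tr_t]\to1/I_{n-j}$ as $t\to\infty$.
\end{lemma}
\begin{proof}
Put $m=n-j$, $y=g_tx$ and $\xi=g_te_1\wedge\dots\wedge g_te_j$. The derivative $w$ of the solution of \eqref{eq:lift} with respect to $\gamma$ at $\gamma=0$ solves
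\[
\rmd w=(\circ\,\rmd Q)w+|y|\,\rmd W,\qquad w_0=0 .
\]
In these variables,
\[
J=\frac{|\xi|}{|y|^j},\qquad r=\frac{|\xi\wedge w|}{|\xi||y|},\qquad Jr=\frac{|\xi\wedge w|}{|y|^{j+1}} .
\]
The generator of $(y,\xi,w)$ is $\mathcal A=\mathcal A_Q+\frac12|y|^2\Delta_w$.

Under $\mathcal A_Q$ alone, and for $r>0$, the functions $J$ and $Jr$ evolve as Jacobians of the unforced flow on great spheres of dimensions $j-1$ and $j$. Hence $\mathcal A_QJ=\mathcal A_Q(Jr)=0$, as in Proposition \ref{prop:mean}. The martingale part of $\rmd\log r$ is $v^T\rmd Q\,v-\hat y^T\rmd Q\,\hat y$, where $\hat y=y/|y|$ and $v$ is the unit vector along the component of $w$ normal to $g_tE_j$. Since $v\perp\hat y$, its quadratic variation is $4\,\rmd t$. Applying It\^o's formula to the pair $(J,Jr)$ gives $\mathcal A_Q(J\Phi(r))=2Jr^2\Phi''(r)$.

The operator $\frac12|y|^2\Delta_w$ leaves $J$ unchanged and acts on $r$ as the generator of an $m$-dimensional Bessel process. So for a smooth even function $\Phi$,
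\[
\mathcal A\big(J\Phi(r)\big)=J\Big(\frac{1+4r^2}2\Phi''(r)+\frac{m-1}{2r}\Phi'(r)\Big).
\]
With $2r=\tan\vartheta$, the bracket becomes $\partial_\vartheta\Phi'+(m-1)\cot\vartheta\ \Phi'$. It equals $1$ for the smooth even function given by
\[
\Phi(0)=0,\qquad\Phi'(r)=\frac1{\sin^{m-1}\vartheta}\int_0^\vartheta\sin^{m-1}s\,\rmd s .
\]
The derivative $\Phi'$ is bounded and all moments are finite, so Dynkin's formula applies. Since $\bbE J_t=1$, it gives $\bbE[J_t\Phi(r_t)]=t$. Finally, $\Phi'(r)\to I_m$ as $r\to\infty$. Hence $|\Phi(r)-I_mr|\le\varepsilon r+C_\varepsilon$ for every $\varepsilon>0$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bounded}]
Put $\psi^s=k_L^{-1}\varphi^s_L\,g_L^{-1}k_L$ and $u=\partial_s\psi^s|_{s=0}$. Then $\psi^0=\id$, and $\psi^{-s}(-x)=-\psi^s(x)$ by \eqref{eq:parity}. Since $g_L^{-1}k_L$ preserves the cells, $\Theta=\Pi_F\psi^\gamma$.

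A \emph{crossing of level $j$}, for $1\le j\le n-1$, is a pair $(s,x)\in(0,\gamma)\times\bbS(E_j)$ with $\psi^s(x)\in F_j$. Let
\[
\lambda(s,F)=\psi^s\sigma_j^+\cdot\bbS(F_j)
\]
be the linking number of $\psi^sS_{j-1}$ with $\bbS(F_j)$, which is defined when the two are disjoint. We call a crossing of level $j$ \emph{clean} if it is the only crossing of any level and $\lambda(\gamma,F)=0$.

\emph{Step 1: The number of crossings.} At $s=0$, the Jacobian of $(s,x)\mapsto\psi^s(x)$ is $\dist(u(x),E_j)$. By \eqref{eq:crofton} and dominated convergence, the expected number of crossings of level $j$ is $c_j(L)\gamma+o(\gamma)$, where
\[
c_j(L)=\frac2{|\bbS^j|}\,\bbE\int_{\bbS(E_j)}\dist(u(x),E_j)\,\rmd x=\frac{2|\bbS^{j-1}|}{|\bbS^j|}\,\bbE[J_Lr_L]=\frac{\bbE[J_Lr_L]}{I_j}.
\]
Lemma \ref{lem:displace} gives $c_j(L)/L\to c_j$.

\emph{Step 2: Parity forces unlinking.} Fix the noise. For $x_0\in\bbS(E_j)$, call the pair $(x_0,F^0)$ \emph{regular} if
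\[
E_j\cap F^0_j=\bbR x_0,\qquad u(x_0)\notin E_j+F^0_j,\qquad E_i\cap F^0_i=\{0\}\ \text{ for }i\ne j .
\]
We claim that every crossing is then clean, provided that $\gamma$ is small and $F$ is near $F^0$.

Consider the conditions $\psi^s(x)\in F_i$, $x\in\bbS(E_i)$. For $s=0$ and $F=F^0$, the only solutions are $i=j$ and $x=\pm x_0$, and they are transverse in the variables $(s,x)$. By compactness and the implicit function theorem, there are $s_*>0$ and a ball $\mathcal U$ around $F^0$ such that for $F\in\mathcal U$ there are exactly two solutions with $|s|\le s_*$. They have level $j$, are transverse and satisfy $|s|<s_*$. By parity, they are $(s(F),x(F))$ and $(-s(F),-x(F))$. So at most one of them has $s>0$.

Orient $F_j$ continuously on $\mathcal U$. The number $\lambda(s_*,F)$ is constant on $\mathcal U$. If $s(F)\ne0$, it differs from $\lambda(0,F)$ by exactly one. But $\lambda(0,F)=\pm1$ is the orientation of the splitting $\bbR^n=E_j\oplus F_j$, and both signs occur in $\mathcal U$. Hence $\lambda(s_*,F)=0$. If $\gamma\le s_*$ and there is a crossing, then $\lambda(\gamma,F)=\lambda(s_*,F)=0$. This proves the claim.

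\emph{Step 3: Almost all crossings are clean.} By \eqref{eq:palm}, given the noise, the expected number of crossings of level $j$ which are not clean is at most
\[
C\int_0^\gamma\!\!\int_{\bbS(E_j)}\Jac(s,x)\ \bbP\big((s,x)\text{ is not clean}\ \big|\ \psi^s(x)\in F_j\big)\,\rmd x\,\rmd s .
\]
Fix $x$ and $s/\gamma$, and let $\gamma\to0$. If $u(x)\in E_j$, the Jacobian tends to zero. Otherwise, represent the conditioned flag as $OF^0$, where $F^0$ is conditioned on $x\in F^0_j$ and $O\to\id$ is a rotation taking $x$ to $\psi^s(x)$. By general position, $(x,F^0)$ is a.s.\ regular. Step 2 then shows that the probability in the integrand tends to zero.

Dominated convergence, also with respect to the noise, shows that the expected number of crossings which are not clean is $o(\gamma)$. By Step 1, a clean crossing of level $j$ occurs with probability $c_j(L)\gamma+o(\gamma)$.

\emph{Step 4: A clean crossing is a fold.} Let $H$ be the homotopy operator of $(\psi^s)_{0\le s\le\gamma}$, and put $h=\Pi_FH|_{\sfC}$. Then
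\[
\Theta=\id+\partial h+h\partial .
\]
If there is no crossing, then $h=0$ and $\Theta=\id$.

Suppose that $(s,x)$ is a clean crossing of level $j$, with $x\in\sigma_{j-1}^a$ and $\psi^s(x)\in\Gamma_j^b$. Almost surely it is transverse. Then $h\sigma_{j-1}^a=\omega\sigma_j^b$ for a sign $\omega$, and $h$ vanishes on all other cells. Hence $\Theta S_{j-1}=(1+\omega b)S_{j-1}$. On the other hand, the intersection number of $\Theta\sigma_j^+$ with $\bbS(F_j)$ is $\lambda(\gamma,F)=0$. So $\Theta\sigma_j^+$ is a multiple of $S_j$, and $\Theta S_{j-1}=\partial\Theta\sigma_j^+=0$. Thus $\omega=-b$, which gives
\[
\Theta\sigma_{j-1}^a=\sigma_{j-1}^a-S_{j-1}=-\sigma_{j-1}^{-a},\qquad\Theta\sigma_j^b=0,\qquad\Theta\sigma_j^{-b}=S_j .
\]
All other cells are fixed, so $\Theta=\pi_j^{ab}$.

Finally, applying a coordinate reflection to both the noise and the flag preserves their joint law. The reflection of $x_j$ changes $a$ only, and the reflection of $x_{j+1}$ changes $b$ only. The four folds of level $j$ are therefore equally likely.
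\end{proof}

\section{Lifetimes and other forcings}\label{sec:further}
\subsection{Lifetimes}
In Theorem \ref{th:intro}, the number of rounds up to the collapse is geometric with mean $2$. The limit process therefore reaches zero after a mean time
\[
2\big(I_jI_{n-j}+I_{j+1}I_{n-j-1}\big).
\]
For a great circle in $\bbS^2$ this equals $2\pi$. In this case the two stages of a round have the same rate $c=2/\pi$. Summing over the Poisson number of completed stages gives, for $p\ge0$,
\[
\bbE\big[\mathcal V_\tau^p;\ \mathcal V_\tau>0\big]=e^{-c\tau}\Big(\cosh(qc\tau)+\frac1q\sinh(qc\tau)\Big),\qquad q=2^{(p-1)/2}.
\]
The survival probability decays at rate $(2-\sqrt2)/\pi$, the mean equals one, and every moment of order $p>1$ grows exponentially.

\begin{remark}[Dimension zero]
For $T=S_0$, Theorem \ref{th:fold} says that an anti-polar pair merges at the first fold of level one. For $n=2$ this allows an independent check of the constant. The angle $\phi\in(0,2\pi)$ between two trajectories is then a martingale with diffusion coefficient $a(\phi)=4\sin^2\phi+2\gamma^2(1-\cos\phi)$. Started at $\pi$, it leaves $(\varepsilon,2\pi-\varepsilon)$ after a mean time
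\[
\int_\varepsilon^{2\pi-\varepsilon}\frac{\pi-\varepsilon-|\phi-\pi|}{a(\phi)}\,\rmd\phi\sim\frac{\pi(\pi-\varepsilon)}{4\gamma}.
\]
As $\varepsilon\to0$, this agrees with $c_1=4/\pi^2$. The folds of level $j\ge2$ act trivially on $\sfC_0$, so they leave no trace in the limiting motion of finitely many points.
\end{remark}

\subsection{Other forcings}
The limit does not depend on the particular form of the bias.

\begin{proposition}[Universality]
Replace $P_X\circ\rmd W$ in \eqref{eq:rqf} by a finite sum $\sum_lU_l(X)\circ\rmd W^l$ with smooth tangent fields $U_l$. Assume that the law of the random field $\sum_lU_lW^l_t$ is $O(n)$-invariant, and that
\[
U_l(-x)=U_l(x),\qquad\sum_lU_l(x)U_l(x)^T=P_x .
\]
Then Theorems \ref{th:intro}, \ref{th:fold} and \ref{th:volume} hold with the same rates $c_j$.
\end{proposition}
\begin{proof}
Isotropy and \eqref{eq:parity} hold by assumption. The form of the forcing was used in only two other places.

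The first is the eigenvalue of $\mathcal L_W$ in Proposition \ref{prop:mean}, which may now be positive. The upper bounds derived there acquire a factor $e^{O(\gamma^2t)}$. Up to time $\tau/\gamma$ these factors multiply to $1+o(1)$, which affects none of the arguments.

The second is Lemma \ref{lem:displace}, where $\Delta_w$ is replaced by the Laplacian in the directions orthogonal to $y$. These include all directions normal to $g_tE_j$, so the action on $r$ is unchanged.
\end{proof}

The assumptions hold for the normalized gradients of an orthonormal basis of spherical harmonics of any odd degree. The bias is the case of degree one. On the circle, they hold for the two-harmonic models of the type considered in \cite[Section 4]{Sha}, with leading harmonic $2$ and any odd perturbing harmonic.

\end{document}
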